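# The Limits of Distributional PAC-Learning from Nisan's Natural Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Does a cheap communication protocol for evaluating a concept class make a random concept easy to learn? The main theorem of Karchmer (ITCS 2024) asserts that it does: protocols of cost $c$ and bias $\gamma$ under product distributions should give a distributional PAC learner with running time polynomial in $2^c/\gamma$. We show that this theorem is false if one-way functions secure against circuits exist, and we prove bounds that replace it.

Our first counterexample has a five-bit randomized protocol under every partition of its input, yet cannot be weakly learned, even with membership queries. Under subexponential LWE, we give a second, with cost four and bias $n^{-o(1)}$, whose example distributions are within relative entropy $o(1)$ of uniform.

Two restricted forms of the theorem survive. If examples are independent of the target, the original hypothesis allows learning to constant error in time $\exp(O(2^c/\gamma^2))$, up to polynomial factors. If the protocol is randomized, and the example distribution is at most $B$ times a fixed samplable distribution, time polynomial in $B2^c/\gamma$ suffices. Assuming exponentially secure pseudorandom generators, the first bound is optimal up to the constant in the exponent, and the polynomial dependence on $B$ is necessary.

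## 1 Introduction

Nisan [Nis93] proved exponential lower bounds for majorities of threshold gates ($\mathsf{MAJ}\circ\mathsf{THR}$) by giving such circuits cheap communication protocols. His argument is a natural proof. Natural proofs against sufficiently rich classes yield learning algorithms [CIKK16], but $\mathsf{MAJ}\circ\mathsf{THR}$ is hard to PAC-learn under lattice assumptions [KS09].

Karchmer [Kar24] proposed to recover a learning algorithm by making the target random. An *evaluation rule* $\phi:\{0,1\}^{s}\times\{0,1\}^n\to\{\pm1\}$ defines the concepts $f=\phi(\pi,\cdot)$, and a *target distribution* $\mu$ selects one. A *distributional PAC* (distPAC) learner receives labelled examples from an unknown distribution $\rho$. Its hypothesis $h$ must satisfy

$$\Pr_{f\sim\mu}\Big[\ \forall\rho:\ \Pr\big[\mathrm{err}_\rho(h,f)\le\varepsilon\big]\ge1-\delta\ \Big]\ge1-\eta. \tag{1}$$

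(In [Kar24] the quantifier is placed inside the inner probability as well, which is only more demanding.) Thus $\rho$ may depend on the target. This permits boosting, and distinguishes the model from heuristic PAC-learning [Nan21], where $\rho$ is fixed first. The central claim about the model is the following.

> **Statement K** ([Kar24, Theorem 1.2]). If $\phi$ has a protocol of cost $c$ and bias $\gamma$ under every product distribution, then every efficiently samplable $\mu$ admits a distPAC learner with running time $\mathrm{poly}(n,s,2^c,1/\gamma,1/\varepsilon,1/\delta,1/\eta)$.

Karchmer also considers whether $2^{O(c)}$ could be lowered to $2^{O(\sqrt c)}$. We study the limits of both the running time and the model.

> **Question 1.** What running time does the hypothesis of Statement K guarantee?

> **Question 2.** How strongly may the example distribution depend on the target?

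### 1.1 Our Contributions

For any assignment of example distributions $\rho_f$ to targets $f$, guarantee (1) bounds the *expected error* $\mathbb E[\mathrm{err}_{\rho_f}(h,f)]$ by $\varepsilon+\delta+\eta$. We prove lower bounds on this quantity. In all of them, $\phi$ has polynomial-size circuits, $\mu$ is efficiently samplable, and the learner knows both. Cryptographic assumptions are against nonuniform adversaries.

#### 1.1.1 Counterexamples from Randomized Protocols

Call $\rho$ *$B$-smooth* with respect to $\nu$ if $\rho(x)\le B\nu(x)$ for all $x$. Let $U_n$ be the uniform distribution on $\{0,1\}^n$.

**Theorem 1.1.** *If one-way functions exist, there are $\phi$, $\mu$ and $(\rho_f)$ such that:*

1. *under every partition of its input bits, $\phi$ has a randomized protocol of cost $5$ and bias $1/4$;*
2. *every polynomial-size learner, even with membership queries, has expected error at least $1/2-n^{-\omega(1)}$.*

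*In particular, Statement K is false. If an exponentially secure pseudorandom generator exists, then for every $B$ with $n^{\omega(1)}\le B\le2^n$, each $\rho_f$ can be made $B$-smooth with respect to $U_n$, with item 2 holding for learners of size $B^{\Omega(1)}$.*

In this counterexample, a single example determines the target. One might hope that learning is possible when an example reveals almost nothing about it. For protocols of small bias, such as Nisan's, this also fails.

**Theorem 1.2.** *Under subexponential LWE (Assumption 2.1), there are $\phi$, $\mu$ and $(\rho_f)$ such that:*

1. *$\phi$ has a randomized protocol of cost $4$ and bias $n^{-o(1)}$;*
2. *$\mathrm{KL}(\rho_f\|U_n)\le1/\log n$ for every $f$;*
3. *every polynomial-size learner using random examples has expected error at least $1/2-n^{-\omega(1)}$.*

#### 1.1.2 The Running Time for Product-Distribution Protocols

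Reordering the quantifiers does not rescue Statement K. It fails even for exactly uniform examples.

**Theorem 1.3.** *Suppose one-way functions exist, and fix a constant $\alpha>0$. There are $\phi$ and $\mu$ such that, for large $n$:*

1. *for every integer $4\le c\le\log n$ and every product distribution, $\phi$ has a protocol of cost $c$ and bias $\gamma=\Theta(\sqrt{2^c/n})$;*
2. *every polynomial-size learner, even with membership queries, has expected error at least $1/2-\alpha$ over $U_n$.*

*If an exponentially secure pseudorandom generator exists, item 2 holds for learners of size $2^{\Omega(n)}=\exp(\Omega(2^c/\gamma^2))$.*

**Theorem 1.4.** *Under the hypothesis of Statement K, there is a learner that meets (1) with "$\forall\rho$" moved outside the probability over $f$. Given oracles for $\phi$ and $\mu$, it runs in time $(2/\varepsilon)^{O(2^c/\gamma^2)}\cdot\mathrm{poly}(n,s,1/\delta,1/\eta)$.*

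Assuming exponentially secure generators, this answers Question 1 for target-independent examples and constant error. The time is $\exp(\Theta(2^c/\gamma^2))$, which is doubly exponential in $c$.

#### 1.1.3 A Corrected Theorem

The running time in Statement K is attainable if the protocol is randomized and the example distribution is smooth.

**Theorem 1.5.** *Suppose $\phi$ has a randomized protocol of cost $c$ and bias $\gamma$. There is a learner, given oracles for $\phi$ and $\mu$ and unlabelled samples from a reference distribution $\nu$, such that for all $\mu,\nu$ and $B\ge1$,*

$$\Pr_{f\sim\mu}\Big[\ \forall\rho\le B\nu:\ \Pr\big[\mathrm{err}_\rho(h,f)\le\varepsilon\big]\ge1-\delta\ \Big]\ge1-\eta.$$

*Its running time is $\mathrm{poly}(n,s,B,2^c,1/\gamma,1/\varepsilon,1/\delta,1/\eta)$.*

If $\rho$ is unknown but independent of the target, take $\nu=\rho$ and $B=1$. The learner's own examples then supply the reference samples. So Nisan-type protocols do imply strong heuristic PAC-learning.

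For Question 2, polynomial smoothness suffices. Under the stated assumptions, neither superpolynomial smoothness nor vanishing relative entropy does.

### 1.2 Proof Overview

**The gap in the original argument.** In essence, the algorithm of [Kar24] takes an example $(x',f(x'))$, draws $g\sim\mu$, and predicts $f(x)$ by $f(x')g(x')g(x)$. For each fixed $\rho$, this has a noticeable advantage on average over $f$. Section 5.2 of that paper concludes that most targets have an advantage for all $\rho$ simultaneously, and boosting is then applied.

That conclusion does not follow. Let $f$ be a random threshold on $\{1,\dots,2^n\}$, and let $\rho_f$ be uniform on the two points adjacent to the threshold. Unless $g=f$, we have $g(x')g(x)=1$, and the prediction is a fair coin.

**The counterexamples.** Players in a protocol have unbounded time, while a learner does not. We name each pseudorandom function by a commitment to its key. A player can recover the function from its name, so evaluation reduces to comparing names. A learner cannot use the name.

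For Theorem 1.2 we hide the name inside strings that look uniform. These strings mark a vanishing fraction of examples, whose labels are flipped. The marks cost one equality test to detect, but to the learner they act as adversarial noise. For Theorem 1.3 we hash the name so that every moderately large submatrix of $\phi$ is biased.

**The algorithm.** We boost all rows of the communication matrix together, applying Karchmer's predictor to the current *residual* matrix. This produces features that depend on neither the target nor its example distribution.

### 1.3 Discussion

#### 1.3.1 Related Work

Karchmer and Malach [KM25] adapt the argument of [Kar24] to bound a dimension complexity by the statistical query dimension. Mausberg has given counterexamples to that bound, which we know through the account in [CLW26]. Dimension lower bounds restrict linear predictors, whereas ours apply to all efficient learners.

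Hardness through key-dependent examples goes back to [KV94, AK95]. Our names are a version of Naor's commitment [Nao91], and our marks resemble key-injective pseudorandom functions [CHN+16]. Section 4 approximates a periodic function by the sign of a low-degree polynomial, an idea from hardness proofs for noisy halfspaces [Dan16, DKMR22, Tie23].

Section 5 is a cryptographic relative of Sherstov's separation between product and nonproduct distributions [She10]. Its upper bound is in the spirit of [KNR99]. Communication under bounded correlation is studied in [BGK15]. Section 6 combines Karchmer's predictor with ideas from conditional gradient methods [FW56], weak regularity [FK99] and margin-based matrix completion [SRJ04].

#### 1.3.2 Additional Remarks and Future Work

Our counterexamples do not have $\phi\in\mathsf{MAJ}\circ\mathsf{THR}$. If such a circuit for $\phi$ is given, every concept is a majority of thresholds of known linear forms, and ordinary boosting learns it. The attack in [Kar24] on weak pseudorandom functions is also unaffected, because it needs only weak prediction on key-independent inputs.

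We leave open whether Theorem 1.5 needs samples from $\nu$ when $B>1$.

## 2 Preliminaries and Definitions

### 2.1 Communication and Learning

Unless another partition is specified, Alice holds $\pi$ and Bob holds $x$. The last bit sent is the output.

A *randomized* protocol of bias $\gamma$ uses public coins and is correct with probability at least $1/2+\gamma$ on every input. A protocol of bias $\gamma$ *under a distribution* is deterministic and has that success probability on a random input. Fixing coins turns the first kind into the second. Two random parities test equality of strings with error at most $1/4$.

For a real matrix $r$ and a product distribution, the *2-party norm* is

$$R_2(r)=\mathbb E\big[r(g,x)\,r(g,x')\,r(g',x)\,r(g',x')\big],$$

where $g,g',x,x'$ are independent. Two applications of Cauchy–Schwarz give $|\mathbb E[r\mathbf 1_Z]|\le R_2(r)^{1/4}$ for every rectangle $Z$. A deterministic protocol $\Pi$ of cost $c$ is a signed sum of at most $2^c$ rectangles, so

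$$\mathbb E[r\,\Pi]\le2^cR_2(r)^{1/4}. \tag{2}$$

In lower bounds, a *learner of size $T$* is a randomized oracle circuit of size $T$ that outputs a hypothesis circuit. In upper bounds, the learner is given $c$, $\gamma$ and $B$, and its hypothesis may call $\phi$. Parameters are efficiently computable functions of $n$.

### 2.2 Cryptographic Assumptions

Indistinguishability has *security $S$* if circuits of size $S$ have advantage at most $1/S$. A length-doubling generator with seed length $\lambda$ is *exponentially secure* if it has security $2^{\beta\lambda}$ for a constant $\beta>0$. It is *subexponentially secure* if it has security $2^{\lambda^\beta}$.

**Assumption 2.1 (Subexponential LWE; see [Reg09]).** For every polynomially bounded power of two $q=q(d)\ge d^2$, there is an efficiently samplable distribution $\chi$ on the integers in $[-d,d]$ with the following property. For uniform $\mathbf s\in\mathbb Z_q^d$, an oracle for samples $(a,\langle a,\mathbf s\rangle+e)$, with $a$ uniform and $e\sim\chi$, is indistinguishable from an oracle for uniform samples, with security $2^{d^{2/3}}$.

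One-way functions yield pseudorandom generators [HILL99], which yield pseudorandom functions [GGM86]. Assumption 2.1 gives a subexponentially hard one-way function, and hence a subexponentially secure generator.

### 2.3 Pseudorandom Functions with Names

**Lemma 2.2.** *Suppose one-way functions exist. There are circuits of size $\mathrm{poly}(\lambda)$ that, given a key $\kappa\in\{0,1\}^{2\lambda}$, compute a name $y(\kappa)\in\{0,1\}^{4\lambda}$ and evaluate functions $F_\kappa:\{0,1\}^\lambda\to\{0,1\}^\lambda$ and $t_\kappa:\{0,1\}^\lambda\to\{0,1\}^{7\lambda}$, such that:*

*(a) If $y(\kappa)=y(\kappa')$, then $F_\kappa=F_{\kappa'}$ and $t_\kappa=t_{\kappa'}$. If $t_\kappa(r)=t_{\kappa'}(r)$ for some $r$, then $y(\kappa)=y(\kappa')$.*

*(b) For uniform $\kappa$, the name together with an oracle for $F_\kappa$ is indistinguishable from a uniform string together with an independent random function. The same holds for $t_\kappa$.*

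*If the underlying generator is exponentially or subexponentially secure, so is (b).*

*Proof.* Let $G_4,G_7$ be generators stretching $\lambda$ bits to $4\lambda$ and $7\lambda$ bits, and let $\Phi_k$ be a pseudorandom function. View strings as elements of binary fields, padding with zeros. For $\kappa=(k,u)$ define

$$y(\kappa)=G_4(u)+R\cdot k,\qquad F_\kappa=\Phi_k,\qquad t_\kappa(r)=G_7(\Phi_k(r))+R'\cdot y(\kappa),$$

where $R\in\mathbb F_{2^{4\lambda}}$ and $R'\in\mathbb F_{2^{7\lambda}}$ are constants.

Equal names with $k\ne k'$ force $R=(G_4(u)+G_4(u'))/(k+k')$. This expression takes at most $2^{3\lambda}$ values. Likewise, equal values of $t$ with different names force $R'$ into a set of size at most $2^{6\lambda}$. Choosing $R,R'$ outside these sets gives (a).

For (b), replace $G_4(u)$ by a uniform string. The name is now uniform and independent of $k$, so $\Phi_k$ can be replaced by a random function. For $t_\kappa$, also replace the output of $G_7$ at each distinct query by a uniform string. These hybrids lose only a factor polynomial in $\lambda$ and the number of queries. ∎

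## 3 No DistPAC-Learning from Constant Communication

In this section we prove Theorem 1.1.

### 3.1 The Construction

Let $E$ denote an explicit family of binary linear codes that expand length by a constant factor $C$ and have relative distance greater than $1/3$ [NN93]. Put $\lambda=\lfloor(\log B)/5C\rfloor$, taking $B=2^n$ for the first part of the theorem. The rule reads only the first $5C\lambda$ bits of $x$, which we denote by $\bar x$.

Define $\phi(\pi,x)=+1$ if and only if, for some $\kappa$ and $r$,

$$\pi=E(\kappa),\qquad\bar x=E(y(\kappa),r),\qquad\text{and the first bit of }F_\kappa(r)\text{ is }1.$$

Codewords can be recognized and inverted by linear algebra, so $\phi$ has polynomial-size circuits.

The distribution $\mu$ outputs $E(\kappa)$ for uniform $\kappa$. For this target, $\rho_f$ sets $\bar x=E(y(\kappa),r)$, with $r$ and the remaining bits of $x$ uniform. Then $\rho_f\le2^{5C\lambda}U_n\le BU_n$.

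### 3.2 A Protocol for Every Partition

Fix any partition of the input bits. For each of the blocks $\pi$ and $\bar x$, choose as its *owner* a player holding at least half of its bits.

In a block of length $N$, at most one nonzero codeword vanishes on the owner's coordinates. Indeed, suppose $a\ne b$ are two such codewords. Each remaining coordinate is nonzero in at most two of $a,b,a+b$, so their weights sum to at most $N$. But each weight exceeds $N/3$.

If such a codeword exists, fix a coordinate in its support, and have the other player send that input bit. After at most two bits in total, each owner has at most one consistent codeword. Call these candidates $E(\kappa^*)$ and $E(y^*,r^*)$.

Each owner checks that its candidate exists. The owner of $\bar x$ also searches exhaustively for a key $\kappa'$ named $y^*$. It checks that one exists and that $F_{\kappa'}(r^*)$ begins with $1$. By Lemma 2.2(a), the choice of $\kappa'$ is immaterial. Now $\phi(\pi,x)=+1$ exactly when these checks pass and

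$$\pi=E(\kappa^*),\qquad\bar x=E(y^*,r^*),\qquad y(\kappa^*)=y^*.$$

Each displayed condition is either checkable by one player, or an equality between a string known to Alice and a string known to Bob. Concatenate these into one equality test. A player whose local check fails substitutes a special string that the other player never uses.

Two parities and the output bit finish the protocol. The cost is at most $5$ and the error at most $1/4$.

### 3.3 Hardness

Given a learner of size $T$, we build a distinguisher that receives a string $y$ and an oracle $O$.

It labels an input with $\bar x=E(y,r)$ according to the first bit of $O(r)$, and labels every other input $-1$. This lets it simulate examples and membership queries. When the learner returns $h$, the distinguisher draws a fresh example and accepts if $h$ labels it correctly.

On $(y(\kappa),F_\kappa)$, the acceptance probability is one minus the expected error. On a random function, it is at most $1/2+T2^{-\lambda}$, since the fresh $r$ was queried earlier with probability at most $T2^{-\lambda}$.

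The distinguisher has size $\mathrm{poly}(T,n)$, so Lemma 2.2(b) proves item 2. Under exponential security with $\lambda=\omega(\log n)$, the same argument gives error $1/2-2^{-\Omega(\lambda)}$ for all $T\le2^{\beta'\lambda}=B^{\Omega(1)}$, where $\beta'>0$ is a small constant. ∎

**Remark.** The only nonuniform ingredient here is $R$, and a random choice works with probability at least $1-2^{-\lambda}$.

## 4 Hardness with Vanishing Dependence on the Target

In this section we prove Theorem 1.2. Let $n$ be large and put $d=\lceil(\log n)^{1.8}\rceil$, so that $2^{d^{2/3}}=n^{\omega(1)}$. Choose $\lambda=\mathrm{poly}(d)$, with $\lambda\ge d$, so that Lemma 2.2(b) has security $2^d$. Let $q$ be the least power of two with $q\ge21\lambda d^2$.

### 4.1 The Evaluation Rule

Write a pair $(a,b)\in\mathbb Z_q^d\times\mathbb Z_q$ as a string $z$ of $m=(d+1)\log q$ bits. A secret $\mathbf s$ determines weights $w_i\in\{0,\dots,q-1\}$ such that

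$$L(z):=\sum_iw_iz_i\equiv b-\langle a,\mathbf s\rangle\pmod q.$$

For an integer $v$, let $\mathrm{half}(v)=(-1)^{\lfloor2v/q\rfloor}$. This depends only on $v\bmod q$.

Put $\bar L=\sum_iw_i/2$ and $D=\lceil\sqrt{m\ln q}\,\rceil$. By Hoeffding's inequality, a uniform $z$ satisfies $|L(z)-\bar L|\le Dq$ except with probability $2/q^2$. Define

$$P_{\mathbf s}(z)=\pm\prod_{j\in\mathbb Z:\ |jq/2-\bar L|\le Dq}\big(2L(z)-jq+1\big).$$

Every factor is odd, so $|P_{\mathbf s}(z)|\ge1$. The $j$th factor changes sign between $L=jq/2-1$ and $L=jq/2$, as does $\mathrm{half}(L)$. We can therefore choose the leading sign so that

$$\mathrm{sign}\,P_{\mathbf s}(z)=\mathrm{half}(L(z))\quad\text{whenever }|L(z)-\bar L|\le Dq. \tag{3}$$

Let $S_\kappa=\{(r,t_\kappa(r)):r\in\{0,1\}^\lambda\}\subseteq\{0,1\}^{8\lambda}$. An input consists of $z$, a tag $\tau\in\{0,1\}^{8\lambda}$, and ignored padding up to length $n$. Let $\mu$ be uniform over pairs $(\mathbf s,\kappa)$, and set

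$$\phi\big((\mathbf s,\kappa),(z,\tau)\big)=\mathrm{sign}\,P_{\mathbf s}(z)\cdot(-1)^{\mathbf 1[\tau\in S_\kappa]}.$$

### 4.2 The Protocol

The multilinear form of $P_{\mathbf s}$ has degree at most $4D+1$. Its coefficients are at most $W=(6mq)^{4D+1}$ in absolute value. There are $N\le(m+1)^{4D+1}$ monomials of degree at most $4D+1$, and

$$\log(NW)=O(\sqrt d\log^2d)=o(\log n).$$

The public coins choose one of these monomials uniformly, and Bob sends its value on $z$. Alice generates a random sign whose mean is that value times the monomial's coefficient, divided by $W$. Overall, her sign has mean $P_{\mathbf s}(z)/(NW)$. Its correlation with $\mathrm{sign}\,P_{\mathbf s}(z)$ is thus at least $1/(NW)$.

Bob also searches for a key $\kappa'$ with $\tau\in S_{\kappa'}$. By Lemma 2.2(a), $\tau\in S_\kappa$ if and only if such a key exists and $y(\kappa')=y(\kappa)$. He sends two random parities of this name, or of a special string if there is no such key. Alice obtains an independent sign having correlation at least $1/2$ with $(-1)^{\mathbf 1[\tau\in S_\kappa]}$.

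She announces the product of her two signs. The cost is $4$ and the bias is at least $1/(4NW)=n^{-o(1)}$.

### 4.3 The Example Distribution

For the target $(\mathbf s,\kappa)$, sample $\rho_f$ as follows, with uniform padding.

1. Draw an LWE sample $(a,b_0)$ with error $e$, and a uniform offset $o\in\mathbb Z_q$.
2. Set $z=(a,b_0+o)$ and $\xi=\mathrm{half}(o)$.
3. If $\xi=\mathrm{sign}\,P_{\mathbf s}(z)$, draw $\tau$ uniformly from $\{0,1\}^{8\lambda}$. Otherwise draw $\tau$ uniformly from $S_\kappa$.

The string $z$ is exactly uniform, and $L(z)\equiv o+e\pmod q$. For fixed $e$, at most $2d$ offsets have $\mathrm{half}(o)\ne\mathrm{half}(o+e)$. By (3), the second case of step 3 has probability at most $2d/q+2/q^2\le3d/q$.

Let $p(z)$ be the probability of that case given $z$. The uniform distribution on $S_\kappa$ has relative entropy $7\lambda$ with respect to $U_{8\lambda}$. The chain rule and convexity give

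$$\mathrm{KL}(\rho_f\|U_n)\le7\lambda\,\mathbb E[p(z)]\le\frac{21\lambda d}{q}\le\frac1d\le\frac1{\log n}.$$

### 4.4 Hardness

Consider $T=\mathrm{poly}(n)$ labelled examples. We make three changes, each undetectable by polynomial-size circuits.

First, replace each label by $\xi$. The true label differs from $\xi$ only if a uniform tag lands in $S_\kappa$. The total probability of this is at most $T2^{-7\lambda}$.

Second, make every tag uniform. A reduction that chooses $\mathbf s$ itself needs only an oracle for $t_\kappa$ to generate the examples, so Lemma 2.2(b) lets us substitute a random function. The tags are then uniform and independent, up to statistical distance $T^22^{-\lambda}$ from repeated values of $r$.

The examples can now be generated from LWE samples without knowing $\mathbf s$. Third, use Assumption 2.1 to make each $b_0$ uniform. Then $z$ is independent of $o$, so the labels are fair coins independent of the inputs.

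In the final experiment, every learner has error exactly $1/2$ on a held-out example. Its expected error in the original experiment is therefore at least $1/2-n^{-\omega(1)}$. ∎

## 5 Tight Bounds for Product-Distribution Protocols

### 5.1 Proof of Theorem 1.3

**The construction.** Fix an inverse power of two $\zeta\le\min\{1/8,\alpha/4\}$. Put $\lambda=n$ and $k=2n/\zeta^2$. Draw $H:\{0,1\}^{5n}\to\{0,1\}^n$ from a $k^2$-wise independent family with polynomial-size circuits. Reading strings as integers, define

$$\phi(\kappa,x)=+1\iff H(y(\kappa),x)\oplus F_\kappa(x)<(1/2+2\zeta)2^n.$$

Let $\mu$ be uniform. By Lemma 2.2(a), we may index the rows of this matrix by names, and write $\phi(y,x)$.

Over the choice of $H$, the entries of any $k\times k$ submatrix are independent, and each is $+1$ with probability $1/2+2\zeta$. By Hoeffding's inequality, their average is below $2\zeta$ with probability at most $e^{-2\zeta^2k^2}=e^{-4nk}$. There are at most $2^{3nk}$ such submatrices. Fix $H$ so that all of them have average at least $2\zeta$.

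**The protocol.** Fix a product distribution, with row masses $p(y)$. Call a row or column *heavy* if its mass exceeds $1/(4k)$, and *light* otherwise. With two bits, the players determine which of three cases holds.

*Case 1: the row is heavy.* Put $J=2^{c-4}$, and divide the heavy rows into at most $J$ groups of size at most $5k/J$. Public coins assign an independent sign $\omega_y$ to each row. Alice sends her group $Y$ and her sign $\omega_y$. Bob announces

$$\omega_y\cdot\mathrm{sign}\Big(\sum_{y'\in Y}p(y')\,\omega_{y'}\,\phi(y',x)\Big).$$

For fixed $x$, the contribution of $Y$ to the correlation with $\phi$ is the absolute value of the inner sum. By Khintchine's inequality and Cauchy–Schwarz, its expectation is at least

$$\Big(\frac12\sum_{y\in Y}p(y)^2\Big)^{1/2}\ge p(Y)\sqrt{\frac J{10k}}.$$

So this case contributes at least its probability times $\sqrt{J/(10k)}$.

*Case 2: the row is light and the column is heavy.* Exchange the roles of the players. The same bound holds, because the calculation applies to each fixed row.

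*Case 3: both are light.* Announce the better constant. This contributes a nonnegative amount.

If Case 3 has probability below $1/4$, the total correlation is at least $\frac34\sqrt{J/(10k)}$. Otherwise, the light rows and the light columns each have mass at least $1/4$. Both conditional distributions then have all atoms at most $1/k$, so they are mixtures of uniform distributions on $k$-element sets. The conditional average of $\phi$ is at least $2\zeta$, and Case 3 alone contributes at least $\zeta/2$.

In either event the bias is $\Omega(\sqrt{2^c/n})$, and the cost is at most $\log J+4=c$. Fix the public coins by averaging.

**Hardness.** Given $y(\kappa)$ and an oracle for $F_\kappa$, one can simulate examples and membership queries. If the oracle is a random function, the label of an unqueried point is $+1$ with probability $1/2+2\zeta$, independently of the learner's view.

As in Section 3.3, a learner of size $T$ therefore has expected error at least $1/2-2\zeta-T2^{-n}$, less the advantage of a distinguisher of size $\mathrm{poly}(T,n)$. This is at least $1/2-\alpha$ for polynomial $T$, and for $T\le2^{\beta'n}$ under exponential security. ∎

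### 5.2 Proof of Theorem 1.4

Suppose the class shatters $d$ points. Take the uniform distribution on those points, and the uniform distribution on $2^d$ concepts realizing all their labellings. For a rectangle $Y\times X$, Cauchy–Schwarz gives

$$\big|\mathbb E[\phi\,\mathbf 1_{Y\times X}]\big|\le\sqrt{\Pr[Y]}\cdot\frac{\sqrt{|X|}}d=\sqrt{\frac{\Pr[Y\times X]}d}.$$

Summing over the at most $2^c$ rectangles of a protocol yields $2\gamma\le\sqrt{2^c/d}$. Hence the VC dimension $d$ is at most $2^c/(4\gamma^2)$.

By Haussler's packing theorem [Hau95], under any distribution at most $e(d+1)(2e/a)^d$ concepts are pairwise more than $a$ apart. Fix $\rho$ and take $a=\varepsilon/4$. The class then splits into $N=(2/\varepsilon)^{O(2^c/\gamma^2)}$ cells of $\rho$-diameter at most $\varepsilon/2$.

Cells of $\mu$-mass below $\eta/N$ have total mass at most $\eta$. If $f$ lies in any other cell, then $\lceil(N/\eta)\ln(2/\delta)\rceil$ samples from $\mu$ hit that cell with probability at least $1-\delta/2$.

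The learner draws these candidates and estimates all their errors to within $\varepsilon/4$, with failure probability $\delta/2$. The candidate with the smallest estimate has error at most $\varepsilon$. ∎

## 6 DistPAC-Learning over Smooth Distributions

In this section we prove Theorem 1.5. Matrices are indexed by representations $g$ and inputs $x$. Inner products and $R_2$ are taken under $\mu\times\nu$.

Put

$$M(v)=\min\{1,\max\{0,2-v\}\},\qquad\ell(v)=\int_v^\infty M(t)\,dt.$$

The loss $\ell$ is convex, and both $\ell$ and $\ell'=-M$ are $1$-Lipschitz. Also $\ell(0)=3/2$, $\ell(v)\ge1$ for $v\le0$, and $\ell(v)=0$ for $v\ge2$. For a matrix $h$, write $\mathcal L(h)=\mathbb E[\ell(\phi h)]$.

The parameters are

$$K=\frac{2^c}\gamma,\quad\theta=\Big\lceil\frac{32B}{\varepsilon\delta\eta}\Big\rceil^{-1},\quad A=\Big\lceil\frac{K^4}{\theta^3}\Big\rceil,\quad\sigma=\frac\theta{2A^2},\quad J=\Big\lceil\frac{\ln(2/\theta)}\sigma\Big\rceil.$$

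### 6.1 Boosting All Rows Together

Draw $g_j\sim\mu$ and $x_j\sim\nu$ independently for $0\le j<J$. Start with $h_0=0$. Given $h_j$, define the residual $r_j=\phi\cdot M(\phi h_j)$. Let $\tilde r_j$ be $r_j$ rounded toward zero to a multiple of $\theta/(3A)$. Set

$$P_j(g,x)=\tilde r_j(g,x_j)\,\tilde r_j(g_j,x_j)\,\tilde r_j(g_j,x),\qquad h_{j+1}=(1-\sigma)h_j+\sigma AP_j. \tag{4}$$

By induction, $|h_j|\le A$.

**Lemma 6.1.** $\mathbb E[\mathcal L(h_J)]\le4\theta$.

*Proof.* Let $V(g,x)$ be the expected output of the randomized protocol, divided by $\gamma$. Then $\phi V\ge2$ at every entry, so $\ell(\phi V)=0$. This is where we use a protocol that works on all inputs.

Condition on the first $j$ rounds, and write $h=h_j$, $r=r_j$ and $R=R_2(r)$. Convexity of $\ell$, followed by (2), gives

$$\mathcal L(h)\le\langle r,V-h\rangle\le KR^{1/4}-\langle r,h\rangle. \tag{5}$$

The samples $g_j,x_j$ are fresh, and rounding changes each of three factors by at most $\theta/(3A)$. Hence $\mathbb E\langle r,P_j\rangle\ge R-\theta/A$.

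The update changes each entry by at most $2\sigma A$. Since $\ell'$ is $1$-Lipschitz, (5) gives

$$\begin{aligned}\mathbb E[\mathcal L(h_{j+1})]&\le\mathcal L(h)-\sigma A\,\mathbb E\langle r,P_j\rangle+\sigma\langle r,h\rangle+2\sigma^2A^2\\&\le(1-\sigma)\mathcal L(h)+\sigma\big(KR^{1/4}-AR\big)+2\sigma\theta.\end{aligned}$$

If $KR^{1/4}\ge\theta$, then $AR\ge KR^{1/4}$ by the choice of $A$. So $KR^{1/4}-AR\le\theta$ in all cases. Taking expectations and iterating,

$$\mathbb E[\mathcal L(h_J)]\le\tfrac32(1-\sigma)^J+3\theta\le4\theta.\qquad∎$$

### 6.2 The Learner

Define features $\psi_j(x)=\tilde r_j(g_j,x)$, and let $\Psi=(\psi_0,\dots,\psi_{J-1})$. Unrolling (4) shows that, for every $f$,

$$h_J(f,x)=w_f\cdot\Psi(x)\quad\text{for some }w_f\text{ with }\|w_f\|_1\le A.$$

To compute $\Psi(x)$, run (4) on the submatrix with rows $g_0,\dots,g_{J-1}$ and columns $x_0,\dots,x_{J-1},x$. This takes $\mathrm{poly}(J)$ operations and calls to $\phi$. Rounding the residuals keeps all numbers of polynomial bit length.

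The learner now uses its labelled examples to minimize $\mathbb E_{x\sim\rho}[\ell(f(x)\,w\cdot\Psi(x))]$ over $\|w\|_2\le A$. The loss is convex and $\sqrt J$-Lipschitz in $w$. Projected stochastic gradient descent on $T$ examples has expected excess loss at most $A\sqrt{J/T}$ [SSBD14, Chapter 14].

By Markov's inequality, $T=O(A^2J/(\varepsilon\delta)^2)$ examples give a vector $\hat w$ with excess loss at most $\varepsilon/2$, except with probability $\delta/2$. The hypothesis is $\mathrm{sign}(\hat w\cdot\Psi)$.

*Proof of Theorem 1.5.* Let $\mathcal L_f=\mathbb E_{x\sim\nu}[\ell(f(x)h_J(f,x))]$. Call $f$ *good* if the expectation of $\mathcal L_f$ over the samples $(g_j,x_j)$ is at most $4\theta/\eta$. By Lemma 6.1 and Markov's inequality, good targets have $\mu$-mass at least $1-\eta$. The definition of a good target does not involve $\rho$.

Fix a good $f$ and any $\rho\le B\nu$. With probability at least $1-\delta/2$,

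$$\mathcal L_f\le\frac{8\theta}{\eta\delta}\le\frac\varepsilon{4B}.$$

Since $\ell\ge0$, the vector $w_f$ then has loss at most $\varepsilon/4$ under $\rho$. With probability at least $1-\delta$ overall, $\hat w$ has loss at most $3\varepsilon/4$. Every misclassified point has loss at least $1$, so the error is at most $\varepsilon$. All parameters are bounded by the stated polynomial. ∎

**Remark.** The loss of $w_f$ is at most $A+2$ at every point. The proof therefore tolerates a further change to $\rho$ of total variation $\varepsilon/(4A+8)$. When $B=1$ and $c,\gamma,\varepsilon,\delta,\eta$ are constants, this tolerance is a constant. By Pinsker's inequality, the bias in Theorem 1.2 cannot be raised to a constant.
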